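# Exact Error Probabilities for Recursive Change Point Detection in Nonstationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bootstrap-assisted robust binary segmentation (BARBS; Cai and Zhou, 2026) finds the number of mean changes in a nonstationary time series with probability at least $1-\alpha\{1+o(1)\}$. This guarantee needs spacings longer than $n^{9/10}$ and a level $\alpha$ that decays at most like a power of $\log n$. We add a multiscale screening step and prove, under the same conditions on the noise, that the error probability *equals* $\alpha\{1+o(1)\}$, however many changes there are. Spacings may be polylogarithmic, and $\alpha$ may be as small as $\exp(-n^c)$ when they are polynomial. The signal condition and the localization rate are minimax optimal up to an arbitrarily slowly diverging factor. For the unmodified algorithm we compute the asymptotic error probability and show that its critical spacing for fixed jumps is $n^{8/9}$. We also correct its localization rate.

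## 1 Introduction

A segmentation of a time series is easier to interpret when the probability that it is wrong is known. This probability is hard to control when the variance and serial dependence of the noise drift over time. We study the model
$$X_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,$$
with centred, nonstationary errors. The mean satisfies $|\mu_i|\le B$ and is constant on each segment $(k_l,k_{l+1}]$, where $0=k_0<k_1<\dots<k_{r+1}=n$. Write $\Delta_l=\mu_{k_l+1}-\mu_{k_l}\neq0$ for the jumps, $n_l=k_{l+1}-k_l$ for the segment lengths, and $\delta_l=\min(n_{l-1},n_l)$. These quantities, and $r$, may depend on $n$.

For independent light-tailed errors the optimal detection and localization rates are known (Chan and Walther, 2013; Verzelen et al., 2023). Cho and Kirch (2022) allow dependence and heavy tails in a consistency theory. With a fixed number of breaks, Bai and Perron (1998) calibrate a test for one more break.

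Nonstationary errors require a different calibration (Zhou, 2013). Wu and Zhou (2024) recover all jumps with a prescribed probability under piecewise local stationarity. Köhne and Mies (2025) attain the optimal detection rate for locally stationary sub-Gaussian errors, and bound the size at small fixed levels. Heinrichs and Mies (2026) obtain lower confidence bounds for $r$ by self-normalization.

The closest work lets the error mechanism vary arbitrarily. Suppose that $\min_l n_l\ge n\gamma_n\asymp n^{\Theta}$ and $\min_l|\Delta_l|\ge\Delta_n\asymp n^{-\varpi}$. Theorem 3.1 of Cai and Zhou (2026) states that BARBS has size $\alpha\{1+o(1)\}$. It also states that, with probability at least $1-\alpha\{1+o(1)\}$, BARBS finds $r$ and locates every change within $C\gamma_n^{-2}\Delta_n^{-2}\log n$. Its assumptions force $\Theta>9/10$ and $\alpha\gtrsim(\log n)^{-a}$. Cai, Xu and Zhou (2026) prove a similar one-sided bound for a moving-sum detector of distributional changes, with fixed $\alpha$ and polynomial spacings.

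This paper replaces the one-sided bound by an equality with vanishing relative error, and extends it to the minimax boundary. In the parametrization above, the results compare as follows.

| | Signals | Error probability | Bound on $\Delta_l^2\lvert\hat k_l-k_l\rvert$ |
|---|---|---|---|
| BARBS, as stated by Cai and Zhou | part of $\Theta>9/10$ | at most $\alpha\{1+o(1)\}$ | $C\gamma_n^{-2}(\Delta_l/\Delta_n)^2\log n$ |
| BARBS, Section 4 | $9\Theta>8+2\varpi$ (sharp) | $1-\prod_l(1-\alpha n_l/n)+o(\alpha)$ | $C\gamma_n^{-4}\log n$ (sharp up to logarithms) |
| Screened BARBS, Section 3 | $\Theta>2\varpi$ | $\alpha\{1+o(1)\}$ | $3\lambda\log(er/\alpha)$ |

Here $\lambda\to\infty$ arbitrarily slowly. The main tool is a relative-error approximation for the bootstrap test at extreme levels, which needs only four moments (Proposition A.4).

Several devices are borrowed. Splitting at the narrowest significant window is due to Baranowski et al. (2019), and deterministic window systems are used by Kovács et al. (2023). Cai and Zhou suggest combining BARBS with such schemes. Adding a screening component that is silent under the null follows Fan et al. (2015). Truncation against heavy tails is in the spirit of Catoni (2012).

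Section 2 describes the procedure and Section 3 gives the main theorem. Section 4 treats the original algorithm, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Preliminary

Intervals consist of integers. The level $\alpha=\alpha_n$ lies in $(0,\alpha_0]$ for a fixed $\alpha_0<1$. Put
$$u=\log(n/\alpha),\qquad y(h)=\log\frac{en}{\alpha h},\qquad \psi_N(x)=\max\{-N^{1/3},\min(x,N^{1/3})\}.$$
As in Wu (2005), let $\varepsilon_i=\mathcal G_i(\dots,e_{i-1},e_i)$ with i.i.d. innovations $e_i$. No relation between the maps $\mathcal G_i$ is assumed. Let $\theta_k=\max_i\|\varepsilon_i-\varepsilon_{i,k}'\|_4$, where $\varepsilon'_{i,k}$ is obtained by replacing $e_{i-k}$ with an independent copy.

### 2.2 Bootstrap-assisted testing and estimation

We recall the test of Cai and Zhou. For data $(x_i)$, a window size $m$ and an interval $I=(s,e]$ of length $N>2m$, let
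$$P(k)=\sum_{s<i\le k}(x_i-\bar x_I),\qquad T(I)=N^{-1/2}\max_{s+m<k\le e-m}|P(k)|,$$
$$Y_j=Y_j(x)=(2m)^{-1/2}\Big(\sum_{j-m<i\le j}x_i-\sum_{j<i\le j+m}x_i\Big).$$
With independent standard normal $G_j$ and $t_k=(k-s-m)/(N-2m)$, set
$$T^*(I)=(N-2m)^{-1/2}\max_{s+m<k\le e-m}\Big|\sum_{s+m<j\le k}Y_jG_j-t_k\sum_{s+m<j\le e-m}Y_jG_j\Big|.$$
The level-$a$ test rejects if $T(I)>\mathrm{crit}_a(I)$, the conditional $(1-a)$-quantile of $T^*(I)$. The split point $\hat k(I)$ maximizes $|P(k)|/w(k-s)$ over $s+m<k\le e-m$, where $w(t)=\{t(N-t)/N\}^{1/2}$.

BARBS starts from $(0,n]$ and applies this test to $x_i=X_i$ at level $\alpha|I|/n$. After a rejection it records $\hat k(I)$ and continues on each of the two parts that is longer than $2m$.

### 2.3 The screened BARBS procedure

Fix a tuning parameter $\lambda$. For $h\in\{m,2m,4m,\dots\}$ and a window $(k-h,k+h]$, define
$$D(k,h)=\sum_{k<i\le k+h}\psi_h(X_i)-\sum_{k-h<i\le k}\psi_h(X_i).$$
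The window is *flagged* if $|D(k,h)|>\tau(h):=\lambda\sqrt{h\,y(h)}$.

For an interval $I$ containing a flagged window, define $\mathrm{Loc}(I)$ as follows. Among the flagged windows in $I$ with the smallest $h$, select the one with the largest $|D(k,h)|$. Let $N_*$ be the smallest power of two that is at least $\max\{2,\lambda h^2/D(k,h)^2\}$. Then $\mathrm{Loc}(I)$ is the maximizer of $|P(j)|$ over $k-h<j<k+h$, where $P$ is computed on the selected window from $x_i=\psi_{N_*}(X_i)$. Ties go to the left.

**Algorithm 1 (screened BARBS).** Add independent $\mathrm{Unif}(-1/n,1/n)$ variables to the data. Starting with $I=(0,n]$, process intervals as follows.

1. If $I$ contains a flagged window, record $\mathrm{Loc}(I)$, split $I$ there, and process both parts.
2. Otherwise form the core $I^\circ$ by deleting $\lfloor|I|/10\rfloor$ points at each end of $I$ other than $0$ and $n$. If $|I^\circ|\le2m$, stop on $I$.
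3. Apply the test of Section 2.2 on $I^\circ$ to $x_i=\psi_{|I^\circ|}(X_i)$, at level $\alpha(I)=1-(1-\alpha)^{|I|/n}$. If it rejects, record $\hat k(I^\circ)$, split $I$ there, and process both parts. Otherwise stop on $I$.

The recorded points are $\hat k_1<\dots<\hat k_{\hat r}$.

The levels are of Šidák (1967) type: $\prod\{1-\alpha(I)\}=1-\alpha$ over any partition of $(0,n]$. Step 1 locates each change from nearby data only, and Step 2 keeps those data away from the final tests. As a result, the final tests behave as if their intervals had been fixed in advance.

## 3 Theoretical results

We use three assumptions.

**(A1) (Temporal dependence)** $\max_i\|\varepsilon_i\|_4\le C_0$ and $\theta_k\le C_0\chi^k$ for some $\chi\in(0,1)$. Whenever $h_n\to\infty$ with $h_n\le n$, $\min_{|J|=h_n}\mathrm{Var}(\sum_{i\in J}\varepsilon_i)\to\infty$, the minimum being over intervals.

**(A2) (Signal strength)** $\Delta_l^2\delta_l\ge\lambda^3\log\{en/(\alpha\delta_l)\}$ for $1\le l\le r$.

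**(A3) (Tuning and spacing)** $\lambda\to\infty$, $\lambda\le\log u$, $m\ge u^4$ and $\min_ln_l\ge mu^{33}$.

Assumption (A1) is the noise condition of Cai and Zhou with the fewest moments they allow.

**Theorem 3.1.** *Under (A1)–(A3), Algorithm 1 has the following properties.*

*(a) If $r=0$, then $\mathbb P(\hat r>0)=\alpha\{1+o(1)\}$.*

*(b) If $r\ge1$, then $\mathbb P(\hat r>r)=\alpha\{1+o(1)\}$, $\mathbb P(\hat r<r)=o(\alpha)$, and*
$$\mathbb P\Big(\hat r=r,\ \max_{1\le l\le r}\Delta_l^2|\hat k_l-k_l|\le3\lambda\log(er/\alpha)\Big)=1-\alpha\{1+o(1)\}.$$

In the polynomial parametrization, (A2) and (A3) hold whenever $\Theta>2\varpi$, $m\asymp n^\omega$ with $0<\omega<\Theta$, and $\alpha\ge\exp(-n^c)$ for a small $c>0$. Condition (A4) of Cai and Zhou is therefore not needed. For their levels, $\lambda\log(er/\alpha)=o(\gamma_n^{-2}\log n)$ because $r\le1/\gamma_n$. Thus Algorithm 1 satisfies every assertion of their Theorem 3.1.

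For fixed $\alpha$, the orders $\log(en/\delta_l)$ and $\log(er)$ cannot be improved even for independent Gaussian errors (Chan and Walther, 2013; Verzelen et al., 2023).

**Remark 1.** Any sufficiently reliable estimator can be given error probability $\alpha$ by randomization. Here the level is instead spent on tests that have power. When the two algorithms are run on the same perturbed data, Algorithm 1 reports a change whenever BARBS does, unless $\max_i|X_i|>n^{1/3}$. That event has probability $O(n^{-1/3})$. In particular, the power of BARBS against means of order $n^{-1/2}$ is retained, although such means are too weak to be flagged.

## 4 The original algorithm

In this section $\min_ln_l\ge n\gamma_n\asymp n^\Theta$, $\min_l|\Delta_l|\ge\Delta_n\asymp n^{-\varpi}$ and $m\asymp n^\omega$, with $\varpi\ge0$ and $0<\omega<\Theta<1$.

**Theorem 4.1.** *Assume (A1), $9\Theta>8+2\varpi$, $4\varpi/3<\omega<(3\Theta-1)/2$ and $\alpha\gamma_n^{-1/3}\to\infty$. Then BARBS satisfies $\mathbb P(\hat r<r)=o(\alpha)$. Moreover, for some constant $C$, both $\mathbb P(\hat r=r)$ and*
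$$\mathbb P\Big(\hat r=r,\ \max_l\Delta_l^2|\hat k_l-k_l|\le C\gamma_n^{-4}\log n\Big)$$
*equal $\prod_{l=0}^r(1-\alpha n_l/n)+o(\alpha)$.*

Condition (A4) of Cai and Zhou implies $2-2\Theta+2\varpi<\omega<7\Theta-6$, and hence the conditions above on $(\Theta,\varpi,\omega)$. If $\alpha$ is fixed and $\max_ln_l=o(n)$, the probability of a correct count tends to $e^{-\alpha}$.

**Theorem 4.2.** *Let the errors be i.i.d. $N(0,1)$, let $\alpha$ be fixed and $B\ge1$, and take $\gamma_n=n^{\Theta-1}$, $\Delta_n=n^{-\varpi}$.*

*(a) If $9\Theta>8+2\varpi$, there are admissible signals with $r=4$ for which, with probability tending to one, BARBS reports a point at distance at least $\gamma_n^{-4}\Delta_n^{-2}/\log n$ from every change point.*

*(b) If $9\Theta<8+2\varpi$, there are admissible signals with $r=4$ for which BARBS has $\mathbb P(\hat r>r)\to1$.*

**Remark 2.** Part (a) shows that the localization bound in Theorem 3.1(b) of Cai and Zhou cannot hold as stated when $\Theta<1$. In their example $(\Theta,\varpi,\omega)=(0.91,0,1/3)$, the error can exceed $n^{0.36}/\log n$, whereas the stated bound is $Cn^{0.18}\log n$. Theorem 4.1 confirms their assertion about $\hat r$.

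## 5 Concluding remark

The original recursion breaks down at $9\Theta=8+2\varpi$. With screening and trimming, the same bootstrap test gives exact error probabilities down to the minimax boundary.

Our results are asymptotic and concern exact bootstrap quantiles. The powers of $u$ in (A3) have not been optimized, and we have not studied the finite-sample choice of $\lambda$ or of the clipping scale. The case $9\Theta=8+2\varpi$ remains open.

## Appendix: Proofs

### A.1 Concentration

Throughout, $n$ is large, and the constants $c,C$ and the $o(1)$ terms are uniform over intervals and signals. A bound holds *with overwhelming probability* (w.o.p.) if, for each fixed $q$, its constants can be chosen so that it fails with probability $O(e^{-qu})$. Since $n\le e^u$, polynomially many such bounds can be combined.

Let $\varepsilon_i^{(\ell)}=\mathbb E(\varepsilon_i\mid e_{i-\ell+1},\dots,e_i)$. The standard martingale decompositions (Wu, 2005) give
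$$\|\varepsilon_i^{(\ell+1)}-\varepsilon_i^{(\ell)}\|_4\le\theta_\ell,\qquad|\mathrm{Cov}\{f(\varepsilon_i^{(\ell)}),g(\varepsilon_j^{(\ell)})\}|\le\sum_k\theta_k\theta_{k+|i-j|}\le C\chi^{|i-j|}\tag{A.1}$$
for 1-Lipschitz $f,g$. The second bound includes $\ell=\infty$.

The set function $V(J)=\sum_{i\in J}\sum_{j\le n}\mathrm{Cov}(\varepsilon_i,\varepsilon_j)$ is additive. On intervals it satisfies
$$\mathrm{Var}\Big(\sum_{i\in J}\varepsilon_i\Big)=V(J)+O(1),\qquad |V(J)|\le C|J|,\qquad V(J)\ge c|J|-C.\tag{A.2}$$
For the last bound, (A1) yields a fixed $h_*$ such that $V(J)\ge1$ whenever $|J|=h_*$, and additivity does the rest.

**Lemma A.1.** *Let $J$ be an interval of length $t$, and let $N\ge2$, $y\ge1$. With probability at least $1-Ce^{-y}$, every subinterval $J'$ of $J$ satisfies*
$$\Big|\sum_{i\in J'}\{\psi_N(X_i)-\mu_i\}\Big|\le C\big(\sqrt{ty}+yN^{1/3}\log N+t/N\big).$$

*Proof.* Choose $\ell_0\le C\log N$ with $\chi^{\ell_0/2}\le1/N$. For $\ell\ge\ell_0$ let $A_{i,\ell}=\{|\varepsilon_i^{(\ell+1)}-\varepsilon_i^{(\ell)}|>\chi^{\ell/2}\}$. This event depends only on the innovations in $[i-\ell,i]$ and has probability at most $C\chi^{2\ell}$. Call $i$ *bad* if some $A_{i,\ell}$ occurs. If $i$ is not bad, then $|\varepsilon_i-\varepsilon_i^{(\ell_0)}|\le C/N$.

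Let $\nu$ be the number of bad indices in $J$. Take the largest one, with a witnessing interval $[i-\ell,i]$. Discard the indices it covers and repeat. This covers all bad indices by disjoint intervals. Events attached to disjoint intervals are independent, so summing over all disjoint families gives
$$\mathbb E\chi^{-\nu}\le\prod_{i\in J}\Big(1+\sum_{\ell\ge\ell_0}\chi^{-\ell-1}C\chi^{2\ell}\Big)\le\exp(Ct/N^2).$$
Hence $\nu\le C(y+t/N^2)$ with probability at least $1-e^{-y}$. On that event, replacing $\varepsilon_i$ by $\varepsilon_i^{(\ell_0)}$ changes each sum by at most $C(yN^{1/3}+t/N)$.

The fourth moment bound gives $|\mathbb E\psi_N(\mu_i+\varepsilon_i^{(\ell_0)})-\mu_i|\le C/N$. Group the centred variables into blocks of length $\ell_0$. The odd block sums are independent, and so are the even ones. Each is bounded by $2N^{1/3}\ell_0$, and their variances add up to at most $Ct$ by (A.1). Bernstein's maximal inequality completes the proof. ∎

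In particular, w.o.p., for all integers $2\le N\le3n$ and all intervals with $|J|\le3N$,
$$\Big|\sum_{i\in J}\{\psi_N(X_i)-\mu_i\}\Big|\le C\big(\sqrt{|J|u}+N^{1/3}u^2\big).\tag{A.3}$$

### A.2 One bootstrap test at an extreme level

In this subsection $m\ge u^4$ and $mu^{32}\le N\le n$, so that $N\ge u^{36}$. Put $Z_i=\psi_N(X_i)-\mu_i$. With $\ell=\lceil Cu\rceil$, let $\xi_i$ be $\psi_N(\mu_i+\varepsilon_i^{(\ell)})$ minus its mean.

W.o.p. $\max_i|\varepsilon_i-\varepsilon_i^{(\ell)}|\le1/n$, and then $\max_i|Z_i-\xi_i|\le C/N$. Also $\|\xi_i-\varepsilon_i\|_2\le CN^{-1/3}$. By (A.1), the covariances of $\xi$ and $\varepsilon$ therefore differ by at most $C\min(N^{-1/3},\chi^{|i-j|})$, and
$$\mathrm{Var}\Big(\sum_{i\in J}\xi_i\Big)=V(J)+O(1+|J|u^{-3}).\tag{A.4}$$
The coefficients of the filter $Y$ have Euclidean norm one. Young's inequality thus gives $\|Y(x)\|_{\ell^2}\le\|x\|_{\ell^1}$.

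**Lemma A.2.** *W.o.p., $\sum_{j\in J}Y_j(Z)^2=V(J)+O(Nu^{-3})$ for all intervals $J\subset[m,n-m]$ with $|J|\le2N$.*

*Proof.* By (A.1) and (A.4), $\mathbb EY_j(\xi)^2=V((j-m,j+m])/(2m)+O(u^{-3})$. Summing over $J$ gives $V(J)+O(m+Nu^{-3})$.

By (A.3), w.o.p. $\max_jY_j(\xi)^2\le\Lambda:=C(u+N^{2/3}u^4/m)$. Since $Y_j(\xi)^2\le8n^2$ always, capping at $\Lambda$ changes the means negligibly. Group the capped squares into blocks of length $3m$, so that alternate blocks are independent. A block sum lies in $[0,3m\Lambda]$ and has mean $O(m)$, hence variance $O(m^2\Lambda)$.

Bernstein's inequality bounds the deviation w.o.p. by $C(\sqrt{Nm\Lambda u}+m\Lambda u)$. This is $O(Nu^{-3})$ because $m\Lambda u=O(Nu^{-6})$. Finally, $Y(Z-\xi)$ has $\ell^2(J)$-norm $O(1)$, which changes the sum of squares by $O(\sqrt N)$. ∎

Fix an interval $I_0=(s_0,s_0+N]$ on which the mean is a constant $\mu^0$. With $W$ a standard Brownian motion, define
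$$v(t)=N^{-1}\mathrm{Var}\Big(\sum_{s_0<i\le s_0+Nt}\varepsilon_i\Big),\qquad M=\sup_{0\le t\le1}|W(v(t))-tW(v(1))|.$$

**Lemma A.3.** *For $a\in[e^{-u},\alpha_0]$ there is $x_a$ with $\mathbb P(M>x_a)=a$. For every fixed $b$,*
$$\mathbb P(M>x_a+b/u)=a\{1+o(1)\}.$$
*Moreover, $\mathbb P(M>x_a+1/u)\le a(1-c/u)$ and $\mathbb P(M>x_a-1/u)\ge a(1+c/u)$.*

*Proof.* By the inequality of Ehrhard (1983), $g(x)=\Phi^{-1}\{\mathbb P(M\le x)\}$ is concave on $(0,\infty)$ whenever $M$ is a seminorm of a centred Gaussian vector. That is the case here.

By (A.2), $M\le2\sup_{[0,C]}|W|$. Taking $t=1/2$ shows that $M$ dominates the modulus of a normal variable with variance $v(1)/4\ge c$. Hence $g_-\le g\le g_+$ for fixed finite functions with $g_+(0+)=-\infty$ and $g_-(x)\ge cx$ for large $x$.

It follows that $x_a$ exists and is at least some $c_0>0$. On $[c_0/2,\infty)$ the slopes of $g$ are at most the slope of its chord over $[c_0/4,c_0/2]$, and at least $\liminf_{x\to\infty}g(x)/x$. So they lie in $[c,C]$.

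Finally, $-C\le g(x_a)\le\sqrt{2u}$. Within distance one of $g(x_a)$, the normal hazard rate therefore lies between $c$ and $C\sqrt u$. Moving $x_a$ by $b/u$ changes the log tail probability by an amount between $c|b|/u$ and $C|b|/\sqrt u$. ∎

Call $I$ a *neighbour* of $I_0$ if its endpoints are within $Nu^{-3}$ of those of $I_0$ and $\sum_{i\in I}|\mu_i-\mu^0|\le\sqrt Nu^{-3}$.

**Proposition A.4.** *Compute all statistics from $\psi_N(X_i)$, and let $a\in[e^{-u},\alpha_0]$.*

*(i) $\mathbb P\{T(I_0)>x_a+b/u\}=a\{1+o(1)\}$ for every fixed $b$.*

*(ii) W.o.p., $|T(I)-T(I_0)|+|\mathrm{crit}_{a'}(I)-x_a|\le C/u$ for all neighbours $I$ and all $a'$ with $|a'/a-1|\le2u^{-3}$.*

*In particular, the level-$a$ test on $I_0$ rejects with probability $a\{1+o(1)\}$.*

*Proof.* *The statistic.* Let $f(t)=N^{-1/2}\sum_{s_0<i\le s_0+Nt}Z_i$. By (A.3), sums of at most $2N$ consecutive $Z_i$ are $O(\sqrt{Nu})$, and sums of $O(Nu^{-3})$ consecutive $Z_i$ are $O(\sqrt N/u)$. The statistic is invariant under shifts of the data, and $m\le Nu^{-3}$. Hence, w.o.p., for all neighbours $I$,
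$$T(I)=\sup_t|f(t)-tf(1)|+O(1/u).$$
This gives the first half of (ii).

*The coupling.* We use the following case of the theorem of Sakhanenko (1984). Independent centred variables $\eta_j$ with $|\eta_j|\le H$ can be coupled with independent centred normal variables $\eta_j'$ of the same variances so that, for an absolute constant $c$,
$$\mathbb E\exp\Big\{cH^{-1}\max_k\Big|\sum_{j\le k}(\eta_j-\eta_j')\Big|\Big\}\le1+H^{-1}\Big(\sum_j\mathbb E\eta_j^2\Big)^{1/2}.$$

Divide $I_0$ into alternating large and small blocks of lengths $\lceil u^4\rceil$ and $\ell$. The sums of $\xi_i$ over blocks of one kind are independent. Three errors arise:

- By Bernstein's inequality, the small blocks contribute $O(\sqrt{N\ell u^{-3}}+N^{1/3}\ell u)$ to any partial sum, w.o.p.
- An incomplete block contributes $O(N^{1/3}u^4)$.
- Coupling the large blocks costs $O(N^{1/3}u^5)$, w.o.p.

Each error is $O(\sqrt N/u)$. By (A.2) and (A.4), the large blocks completed by time $s_0+Nt$ have total variance $Nv(t)+O(Nu^{-3})$.

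W.o.p., $W$ is $O(\sqrt u)$ on $[0,C]$, and its increments over times $O(u^{-3})$ are $O(1/u)$. We thus obtain a coupling with $|T(I_0)-M|\le C/u$ w.o.p. Lemma A.3 gives (i).

*The bootstrap.* On a neighbour $I=(s,e]$, the vector $Y(\mu-\mu^0)$ has norm at most $\sqrt Nu^{-3}$. Lemma A.2 and (A.2) therefore give, w.o.p.,
$$\hat v_k:=N^{-1}\sum_{s+m<j\le k}Y_j^2=v(t_k)+O(u^{-3})$$
for all $k$ and $I$. Given the data, $T^*(I)$ has the law of
$$\{N/(|I|-2m)\}^{1/2}\max_k|W(\hat v_k)-t_kW(\hat v_{e-m})|.$$
By the same Brownian estimates, this is within $C/u$ of $M$ with probability at least $1-e^{-2u}$. The last two inequalities of Lemma A.3 now place $\mathrm{crit}_{a'}(I)$ within $(C+1)/u$ of $x_a$. ∎

### A.3 Proof of Theorem 3.1

**Step 1: reduction to finite dependence.** Because of the added uniform variables, replacing every $\varepsilon_i$ by $\varepsilon_i^{(\ell)}$ changes the law of the data in total variation by at most
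$$n\sum_i\mathbb E|\varepsilon_i-\varepsilon_i^{(\ell)}|\le Cn^2\chi^\ell.$$
This is $o(\alpha)$ for $\ell=\lceil Cu\rceil$. The new errors, including the uniform terms, satisfy (A1). We may therefore assume that the data on intervals separated by at least $\ell$ are independent.

**Step 2: two good events.** Let $D_\mu$ be the contrast $D$ with $\mu_i$ in place of $\psi_h(X_i)$. Every window of half-width $h$ lies in one of at most $n/h$ intervals of length at most $3h$. Apply Lemma A.1 to these with $N=h$ and $y=\lambda y(h)$. By (A3), $\lambda y(h)\le h^{1/3}/\log^2h$. So the event
$$E_1:\quad|D(k,h)-D_\mu(k,h)|\le C\lambda^{-1/2}\tau(h)\ \text{ for all windows}$$
fails with probability at most $C\sum_h(n/h)\{\alpha h/(en)\}^\lambda\le C(\alpha/e)^\lambda=o(\alpha)$.

Put $y_l=\min\{\log(er/\alpha),y(\delta_l)\}$ and $\rho_l=\lambda y_l/\Delta_l^2$. Let $E_2$ be the following event. For each $l$, each power of two $N\in[\lambda/(2\Delta_l^2),4\lambda/\Delta_l^2]$ and each $t\ge\rho_l$, the sum of $\psi_N(X_i)-\mu_i$ over $(k_l-t,k_l]$ and the sum over $(k_l,k_l+t]$ are at most $|\Delta_l|t/20$ in modulus, whenever they are defined.

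For $2^j\rho_l\le t<2^{j+1}\rho_l$, use Lemma A.1 with $y=c2^j\sqrt\lambda\,y_l$. We have $N^{1/3}\log N\le C\sqrt\lambda/|\Delta_l|$ and $1/N=o(|\Delta_l|)$, so a small $c$ gives the required bound. Since $\sum_le^{-y_l}\le(\alpha/e)\sum_l(1/r+\delta_l/n)\le2\alpha/e$,
$$\mathbb P(E_2^c)\le C\sum_le^{-c\sqrt\lambda y_l}\le C(2\alpha/e)^{c\sqrt\lambda}=o(\alpha).$$

**Step 3: the screening is local.** Let $H_l$ be the largest admissible half-width not exceeding $\delta_l/100$, and put $U_l=(k_l-2H_l,k_l+2H_l]$. By (A2), $|\Delta_l|H_l\ge2\tau(H_l)$. On $E_1$ the window with centre $k_l$ and half-width $H_l$ is therefore flagged.

Define $\tilde k_l=\mathrm{Loc}(U_l)$, or $\tilde k_l=k_l$ if $U_l$ contains no flagged window. Put $\tilde k_0=0$ and $\tilde k_{r+1}=n$. Each $\tilde k_l$ depends only on the data in $U_l$, and $|\tilde k_l-k_l|\le\delta_l/50$ always.

Work on $E_1\cap E_2$. Let the window selected in $U_l$ have centre $k$ and half-width $h=h_l\le H_l$. Here $|D_\mu(k,h)|=|\Delta_l|(h-|k-k_l|)_+$, so $|\Delta_l|h\ge\tau(h)/2$. Since $|D(k,h)|\ge|D(k_l,h)|$, we also have $|k-k_l|=o(h)$ and $|D(k,h)|\sim|\Delta_l|h$. Hence $N_*$ is one of the values covered by $E_2$.

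We claim that
$$|\tilde k_l-k_l|\le3\rho_l.\tag{A.5}$$
This is trivial if $\rho_l\ge2h/3$. Otherwise the window extends at least $\rho_l$ on both sides of $k_l$. Up to sign, the mean part of its CUSUM $P$ is a nonnegative tent with apex $k_l$, height $\{1/2+o(1)\}|\Delta_l|h$ and slopes $\pm\{1/2+o(1)\}|\Delta_l|$.

On $E_2$ the noise part is at most $\{1/10+o(1)\}|\Delta_l|h$ in modulus at $k_l$. Over a distance $t\ge\rho_l$ from $k_l$ it changes by at most $|\Delta_l|t/10$. So $-P(k_l)<P(j)<P(k_l)$ whenever $|j-k_l|\ge\rho_l$, which proves (A.5).

Using $|\Delta_l|\ge\tau(h_l)/(2h_l)$ and $y_l\le y(h_l)$, we deduce
$$|\Delta_l|\,|\tilde k_l-k_l|\le6\tau(h_l)/\lambda.\tag{A.6}$$

Suppose, inductively, that the algorithm has reached $I=(\tilde k_j,\tilde k_{j'}]$, and that each estimated endpoint came from the window just described. A flagged window in $I$ also lies in the ancestors of $I$. Its half-width $h$ is thus at least that used for either endpoint.

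If this window straddled no $k_l$ with $j<l<j'$, then (A.6) and the monotonicity of $\tau$ would give $|D_\mu|\le12\tau(h)/\lambda$, contradicting $E_1$. In particular, $I$ contains no flagged window when $j'=j+1$.

If $j'>j+1$, then $U_l\subset I$ for all $j<l<j'$. The selected window straddles some such $k_l$ and has $h\le H_l$, so it lies in $U_l$. It is then also the window selected in $U_l$, and $\mathrm{Loc}(I)=\tilde k_l$.

By induction, the algorithm records $\tilde k_1,\dots,\tilde k_r$ and applies its bootstrap test to each $I_l=(\tilde k_l,\tilde k_{l+1}]$. If none of these tests rejects, then $\hat r=r$ and $\hat k_l=\tilde k_l$. Otherwise $\hat r>r$.

**Step 4: the final tests.** The intervals $I_l$ are defined on the whole sample space, and $|I_l|\ge0.96n_l$. The core $I_l^\circ$ has length at least $n_l/2$. It lies in the deterministic interval obtained from $(k_l,k_{l+1}]$ by deleting $0.07n_l$ points at each end other than $0$ and $n$. This interval is at distance at least $0.05n_l\ge\ell$ from every $U_j$.

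Condition on the data in $\bigcup_jU_j$. The cores become fixed intervals without changes. By Step 1, their data are independent and keep their unconditional laws. Also $e^{-u}\le\alpha(I_l)\le\alpha_0$. By Proposition A.4, the conditional probability of no rejection is
$$\prod_{l=0}^r\big[1-\alpha(I_l)\{1+o(1)\}\big]=(1-\alpha)^{1+o(1)}=1-\alpha\{1+o(1)\}.$$
Together with Steps 2 and 3, this proves both parts. ∎

### A.4 Proof of Theorem 4.1

Write $\gamma=\gamma_n$, $\delta=n\gamma$ and $p=(\Theta/2-\varpi)/(1-\Theta)$. Then $\Delta_n\sqrt\delta\asymp\gamma^{-p}$, and $9\Theta>8+2\varpi$ means $p>4$. From now on $u\asymp\log n$.

For a large constant $A$, put $d_l=A\gamma^{-4}\Delta_l^{-2}u$ and $d_0=d_{r+1}=0$. Call $I=(s,e]$ *regular* if $|s-k_j|\le d_j$ and $|e-k_{j'}|\le d_{j'}$ for some $j<j'$. Its *interior* changes are the $k_l$ with $j<l<j'$. Its parts outside $(k_j,k_{j'}]$ are its *overhangs*.

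The next lemma uses the curvature of the CUSUM weight. The resulting drift factor $\delta/n^2$ appears in Venkatraman (1992, Lemma 2.6) and in Cho and Fryzlewicz (2015).

**Lemma A.5.** *Assume (A1), $p>5/2$ and $m\sqrt{ru}=o(\delta)$. Assume also that $\omega>4\varpi/3$ or that the errors are i.i.d. $N(0,1)$. With probability $1-O(\gamma^{1/3})$, BARBS rejects on every regular interval that has an interior change, and splits it within $d_l$ of an interior $k_l$.*

*Proof.* We have $\Theta>5/6$ and $d_l=O(u\gamma^{2p-4}\delta)=o(\delta)$. By Markov's inequality, the bounds
$$|X_i|\le\delta^{1/3},\qquad|X_i|\le(\gamma^{-4}+|i-k_j|)^{1/3}\qquad(1\le i\le n,\ 0\le j\le r+1)\tag{A.7}$$
fail with probability $O\{n\delta^{-4/3}+(r+2)\gamma^{4/3}\}=O(\gamma^{1/3})$.

Under (A.7), clipping is inactive in (A.3) for $N\ge\delta$. It is also inactive for $N\ge\gamma^{-4}+d_j+t$ on an interval of length $t$ with an endpoint within $d_j$ of $k_j$. This gives three bounds on an error sum over an interval of length $t$.

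1. It is always at most $C\sqrt{\max(t,\delta)u}$.
2. It is at most $C\sqrt{tu}$ if one endpoint is a change point $k_l$ and $t\ge d_l$. Here $C$ does not depend on $A$.
3. It is at most $\gamma^{-2}\sqrt t$ if one endpoint is within $d_j$ of some $k_j$ and $t\ge m$.

Bound 3 uses $m\ge\Delta_n^{-4/3}$. For Gaussian errors it holds w.o.p. for every $m$, since all sums are then $O(\sqrt{tu})$.

Let $\Delta_I$ be the largest absolute interior jump. At the corresponding change, the second difference of $P$ with step $\lfloor\delta/2\rfloor$ has modulus $\Delta_I\lfloor\delta/2\rfloor+O(\sqrt{\delta u})$. Hence, with maxima taken over the search range,
$$\max|P|\ge\Delta_I\delta/9,\qquad Q:=\max|P|/w\ge\Delta_I\delta/(5\sqrt n).\tag{A.8}$$

*Rejection.* The Gaussian maximal inequality gives
$$\sqrt{|I|}\,\mathrm{crit}_{\alpha|I|/n}(I)\le C\sqrt u\,\|Y(X)\|_{\ell^2},\tag{A.9}$$
with the norm taken over the search range. The errors contribute $O(\sqrt n)$ to this norm, by Lemma A.2 with $N=n$. The interior jumps contribute at most $m\sqrt r\Delta_I$. The overhangs contribute at most $2\max_l|\Delta_l|d_l=O(u\gamma^{2p-4}\Delta_n\delta)$. Thus (A.9) is $o(\Delta_I\delta)$, and the test rejects.

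*Location.* Shift indices so that $I=(0,N]$, and write $k=\hat k(I)$. Let $a<k<b$ lie in the search range or in $\{0,N\}$. We have $|P|\le Qw$ at $a$ and $b$, with equality at $k$. Hence
$$|\bar X_{(a,k]}-\bar X_{(k,b]}|\ge Q\Big\{\frac{w(k)-w(a)}{k-a}-\frac{w(b)-w(k)}{b-k}\Big\}.\tag{A.10}$$
Suppose that $k$ is farther than $d_l$ from every interior $k_l$.

If $k$ lies between two consecutive interior changes, take these as $a$ and $b$. Since $w''=-1/(4w^3)\le-2N^{-3/2}$, the right side of (A.10) is at least $Q(b-a)N^{-3/2}\ge\Delta_I\gamma^2/5$. By bound 2, the left side is at most $CA^{-1/2}\Delta_I\gamma^2$. This is a contradiction for large $A$.

If $k$ precedes the first interior change, take that change as $b$, and $a=0$. The expression in braces is then
$$\frac b{b-k}\Big(\sqrt{1/k-1/N}-\sqrt{1/b-1/N}\Big)\ge\frac1{2\sqrt k}.$$
So $\sqrt k\,|\bar X_{(0,k]}-\bar X_{(k,b]}|\ge\Delta_I\sqrt{\delta\gamma}/10$. The left side has three contributions:

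- The errors in the first mean contribute at most $\gamma^{-2}$, by bound 3.
- The errors in the second mean contribute at most $C\Delta_I\gamma^2\sqrt n=C\gamma\Delta_I\sqrt{\delta\gamma}$, by bound 2.
- An overhang contributes at most $2|\Delta_j|\sqrt{d_j}=2\sqrt{Au}\,\gamma^{-2}$.

Since $\Delta_I\sqrt{\delta\gamma}\ge c\gamma^{1/2-p}$ and $p>5/2$, each is $o(\Delta_I\sqrt{\delta\gamma})$. This is again a contradiction. The right end is symmetric. ∎

Under the conditions of Theorem 4.1, $r\le1/\gamma$ and $\omega<(3\Theta-1)/2$ give $m\sqrt{ru}=o(\delta)$. By Lemma A.5 and induction, outside an event of probability $o(\alpha)$, BARBS finds every $k_l$ within $d_l$. For each segment $I_j=(k_j,k_{j+1}]$ it then tests one regular interval without interior changes.

Since $p>4$, we have $|\Delta_l|d_l=O(u\gamma^{p-4}\sqrt\delta)=o(\sqrt\delta u^{-3})$. The tested interval is therefore a neighbour of $I_j$. Its level $a'$ satisfies $|a'/a_j-1|\le2u^{-3}$, where $a_j=\alpha n_j/n$. Clipping at $n_j^{1/3}$ is inactive by (A.7).

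Let $T_j'$ be the statistic computed from $\psi_{n_j}(\mu_i+\varepsilon_i^{(\ell)})$ on $(k_j+\ell,k_{j+1}]$, with $\ell=\lceil Cu\rceil$. These variables are independent. By Proposition A.4(ii), $T_j'$ is w.o.p. within $C/u$ of the clipped statistic $T(I_j)$.

Let $x_j$ be the quantile of Lemma A.3 for $I_j$ and $a_j$. Outside an event of probability $o(\alpha)$, the $j$-th test rejects if $T_j'>x_j+C/u$ and accepts if $T_j'\le x_j-C/u$. By Proposition A.4(i), $\mathbb P(T_j'>x_j\pm C/u)=a_j\{1+o(1)\}$.

Since $\sum_ja_j=\alpha$, the probability of no rejection is $\prod_j(1-a_j)+o(\alpha)$. Any rejection gives $\hat r>r$. ∎

### A.5 Proof of Theorem 4.2

Take an integer $\delta\in[n^\Theta,n^\Theta+2]$ with $n-\delta$ even, and put $\Delta=n^{-\varpi}$. Place four changes at $k_l=n/2+(l-5/2)\delta$. Let $\mu_i=\Delta$ on $(k_1,k_2]$, $\mu_i=-\Delta$ on $(k_3,k_4]$, and $\mu_i=0$ elsewhere. Write $\kappa=\gamma^{-4}\Delta^{-2}$ and $d=Au\kappa$.

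**(a)** We prove the assertion for every $p>5/2$. By Lemma A.5, with probability tending to one a first split $\hat k$ is made, within $d$ of a change point.

The mean part of $P$ equals $\Delta\delta$ on $[k_2,k_3]$ and is at most $\Delta d$ within $d$ of $k_1$ or $k_4$. The noise part is $O(\sqrt{nu})=o(\Delta\delta)$, and $w\sim\sqrt n/2$ near all four changes. So $\hat k$ is near $k_2$ or $k_3$, with $P(\hat k)>0$ and $Q\le3\Delta\delta/\sqrt n$. The two cases are symmetric, and we treat $\hat k=k_2+\hat t$ with $|\hat t|\le d$.

To the right of $k_2-d$ we have $w'\le C\gamma/\sqrt n$. Maximality of $\hat k$ gives
$$P(k)-P(\hat k)\le C\Delta\gamma^2(k-\hat k)\qquad(\hat k\le k\le k_3).$$
Also $|\bar\varepsilon|=O(\sqrt{u/n})=o(\Delta\gamma^2)$.

Let $S(t)=\sum_{i\le k_2+t}\varepsilon_i-\sum_{i\le k_2}\varepsilon_i$, $b_0=\lfloor\kappa/\log n\rfloor$ and $b_1=\lfloor\kappa/\sqrt{\log n}\rfloor$. If $\hat t\le b_0$, the last display implies
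$$\max_{b_0\le t\le b_1}S(t)\le\max_{0\le t\le b_0}S(t)+\max_{t\ge0}\{S(-t)-\Delta t/2\}+C\Delta\gamma^2b_1.$$
The terms on the right are $O_p(\sqrt{b_0})$, $O_p(1/\Delta)$ and $O\{\sqrt{b_1}(\log n)^{-1/4}\}$, so all are $o_p(\sqrt{b_1})$. The left side divided by $\sqrt{b_1}$ converges in law to $\sup_{[0,1]}W$, which is positive almost surely. The inequality therefore has probability tending to zero.

Thus, with probability tending to one, $\hat k$ lies in $(k_2,k_3)$, at a distance between $\kappa/\log n$ and $d$ from the nearer end. This proves (a).

**(b)** Increasing $\Theta$ or decreasing $\varpi$ shrinks the class of admissible signals and increases $p$ continuously. We may therefore assume that $5/2<p<4$ and $\omega\ne4-4\Theta+2\varpi$.

By Lemma A.5 and part (a), with probability tending to one BARBS finds all four changes. Up to symmetry, it then tests an interval $I=(s,k_2+t]$ with $|s-k_1|\le d$ and $\kappa/\log n\le t\le d$. Put $t'=(k_1-s)_+$.

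On $I$ the mean equals $\Delta$, except at the first $t'$ and the last $t$ points, where it vanishes. Over the middle half of $I$, the mean part of $P$ has slope $\Delta(t+t')/|I|$. Moreover $\Delta t\ge c\gamma^{p-4}\sqrt\delta/\log n$, which exceeds $\sqrt\delta$ by a power of $n$. Hence
$$\max|P|\ge\Delta(t+t')/5.$$

In (A.9) the errors contribute $O(\sqrt\delta)$ to $\|Y(X)\|_{\ell^2}$, by Lemma A.2. An overhang of length $z$ affects at most $\min(z,2m)$ of the $Y_j$, each by at most $\Delta\min(z,m)/\sqrt{2m}$. The two overhangs together thus contribute at most
$$\min\big\{\Delta(t+t')\sqrt{d/m},\ 2\Delta m\big\}.$$
Since $\kappa=n^{4-4\Theta+2\varpi}$, either $d/m$ or $m/t$ tends to zero polynomially fast. So the right side of (A.9) is $o\{\Delta(t+t')\}$. The test rejects, and a fifth point is recorded. ∎
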